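# α-LoRA Revisited: A Short Proof of Gaussianity for the Fine-Tuned Ridge Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The α-LoRA method of El Firdoussi, Chayti, Seddik and Jaggi rescales a pre-trained model before adapting it. Its theory rests on one theorem, which gives the limiting Gaussian law of the score of a fine-tuned ridge classifier. We give a short proof under the original hypotheses, quoting no result of random matrix theory. Pre-training and fine-tuning are two instances of one ridge step. A rotation reduces that step to a pure-noise resolvent, whose limit comes from a scalar contraction. The proof also shows that one variance coefficient, $T_3$, is wrong as printed. We prove the theorem with the correct coefficient, which recovers the printed statement in every case where it is true.

## 1 Introduction

A fine-tuned model usually consists of frozen base weights plus a trained correction. El Firdoussi et al. (2025), cited below as [ECSJ], multiply the base weights by a factor $\alpha$. Their main theorem (Theorem 4.2) states that, for ridge classification of a high-dimensional Gaussian mixture, the resulting test score is asymptotically normal with explicit parameters. The test accuracy and the best $\alpha$ follow from it.

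Their derivation expands two moments of the score into sums over training samples. It uses nine auxiliary lemmas, deterministic equivalents for products of resolvents, and a second-moment formula imported from an earlier paper. The hardest terms mix the source and target resolvents.

These expansions can be avoided. Given the training data, the score of a classifier $w$ is exactly Gaussian, with parameters determined by one inner product and by $\|w\|^2$. Fine-tuning, in turn, sees the base model only through the same two numbers. It is therefore enough to find how one ridge step transforms them, and to use the answer twice.

**Summary of contributions.**

1. We prove the main theorem from two short lemmas, both proved here. The tools are a Schur complement, rotational invariance, convexity and fourth-moment tail bounds. No trace is estimated, and the source and target resolvents never meet.
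2. We obtain almost sure convergence of the conditional mean and variance of the score. This also gives the test accuracy and the optimal scaling.
3. We correct $T_3$. Two different expressions for it are printed in [ECSJ], and both give a false statement whenever $\alpha\ne0$ and the ratio of dimension to source sample size has a positive limit.

## 2 Related work

**Deterministic equivalents.** The only earlier derivation of the theorem that we know is the one in [ECSJ]. It builds on the leave-one-out calculations of El Firdoussi and Seddik (2024). Appendix C of [ECSJ] repeats the calculation for a fixed source vector, and already shows that only its norm and its overlap with the target mean enter. Our proof is organized around that observation.

**Regularized discriminant analysis.** The link between least squares and the linear discriminant goes back to Fisher (1936), and separating a Gaussian sample mean from the sample covariance by a rotation is classical (Anderson, 2003). High-dimensional error formulas for the regularized discriminant were obtained by Dobriban and Wager (2018), Wang and Jiang (2018) and Cheng et al. (2022). These works are the closest in method. They treat a single training set and rely on Marchenko–Pastur-type theorems. We borrow from them the use of mean–covariance independence and of a derivative in the ridge parameter. Zhang et al. (2026) study a different transfer classifier, whose optimal weights maximize the same kind of ratio as in Appendix B.3.

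**Bidiagonal models.** Lemma 3.1 below is a known form of the law of Marchenko and Pastur (1967). Its proof here is a resolvent version of the bidiagonal reduction of Silverstein (1985) and Dumitriu and Edelman (2002), which Trinh (2016) used to obtain the limiting spectral measure at a fixed vector. We work only at positive values of the ridge parameter, where a contraction estimate replaces all spectral theory.

## 3 Problem setting and Background

### 3.1 Theoretical Setting

We use the model of [ECSJ]. Fix $\gamma,\tilde\gamma>0$ and $\alpha\in\mathbb R$. The source and target means are deterministic vectors $\mu$ and $\mu_\beta=\beta\mu+\mu^\perp$ in $\mathbb R^p$, with $\mu^\perp$ orthogonal to $\mu$. The noise matrices $\tilde Z\in\mathbb R^{p\times N}$ and $Z\in\mathbb R^{p\times n}$ are independent, with i.i.d. $\mathcal N(0,1)$ entries. The labels $\tilde y\in\{\pm1\}^N$ and $y\in\{\pm1\}^n$ are arbitrary and fixed. Random labels independent of the noise are covered by conditioning.

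**Pre-training phase.** The source data $\tilde X=\mu\tilde y^\top+\tilde Z$ produce the ridge classifier
$$\tilde w=\tfrac1N R\tilde X\tilde y,\qquad R=\big(\tfrac1N\tilde X\tilde X^\top+\tilde\gamma I\big)^{-1}.$$

**Fine-tuning phase.** The target data are $X=\mu_\beta y^\top+Z$. Adding a ridge-penalized adapter to $\alpha\tilde w$ amounts to minimizing $\frac1n\|X^\top w-y\|^2+\gamma\|w-\alpha\tilde w\|^2$. The minimizer is
$$w_\alpha=Q\big(\tfrac1nXy+\alpha\gamma\tilde w\big),\qquad Q=\big(\tfrac1nXX^\top+\gamma I\big)^{-1}.$$

A test point of class $\mathcal C_a$, $a\in\{1,2\}$, is a vector $x\sim\mathcal N((-1)^a\mu_\beta,I)$ independent of both training sets.

All objects are indexed by $p$, with any coupling between different values of $p$. We write $U\simeq V$ if $U-V\to0$ almost surely. A sequence of random vectors is *bounded* if the supremum of their norms is almost surely finite.

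### 3.2 RMT Background

For $\eta\ge0$ and $\gamma>0$, set
$$\delta=\frac{\eta-\gamma-1+\sqrt{(\eta-\gamma-1)^2+4\eta\gamma}}{2\gamma},\qquad \kappa=\gamma(1+\delta),$$
$$g=\frac{1+\delta}{1+\kappa},\qquad \theta=\gamma g=\frac{\kappa}{1+\kappa},\qquad h=1-\frac{\eta}{(1+\kappa)^2}.$$
The number $\delta\ge0$ solves the quadratic equation $\delta(1+\kappa)=\eta(1+\delta)$. Hence
$$\delta=\eta g,\qquad \frac1g=\gamma+\frac1{1+\eta g},\qquad h=1-\frac{\delta}{(1+\delta)(1+\kappa)}\in(0,1].\tag{1}$$

We need one fact about random matrices. It is proved in Appendix A.2.

**Lemma 3.1 (Pure-noise resolvent).** *Let $p,n\to\infty$ with $p/n\to\eta\in[0,\infty)$. Let $W\in\mathbb R^{p\times(n-1)}$ have i.i.d. $\mathcal N(0,1/n)$ entries, and put $G=(WW^\top+\gamma I)^{-1}$. If $u,v$ are bounded and $(u,v)$ is independent of $W$, then*
$$u^\top Gv\simeq g\,u^\top v,\qquad u^\top G^2v\simeq\frac{g^2}{h}\,u^\top v.$$

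## 4 Main results

Statements 4.1–4.4 carry the same numbers as their counterparts in [ECSJ].

**Assumption 4.1 (Growth rates).** We have $p,n,N\to\infty$, with $p/n\to\eta\in[0,\infty)$ and $p/N\to\tilde\eta\in[0,\infty)$. The norms $\|\mu\|$ and $\|\mu_\beta\|$ stay bounded.

Let $\tilde\delta,\tilde\kappa,\tilde h$ be the scalars of Section 3.2 at $(\tilde\eta,\tilde\gamma)$. In [ECSJ], $\delta$ and $\tilde\delta$ are called $\delta_Q$ and $\delta_R$. Define
$$r=\|\mu_\beta\|^2,\qquad \lambda_Q=r+1+\kappa,\qquad \lambda_R=\|\mu\|^2+1+\tilde\kappa,$$
$$s=\frac{\beta\|\mu\|^2}{\lambda_R},\qquad q=\frac{\|\mu\|^2+\tilde\eta}{\tilde h\,\lambda_R^2}.$$

**Theorem 4.2 (Gaussianity of the fine-tuned score).** *Put $m_\alpha=(r+\alpha\kappa s)/\lambda_Q$ and $\nu_\alpha=T_1+\alpha T_2+\alpha^2T_3$, where*
$$T_1=\frac{r}{h\lambda_Q}\Big(\frac{r+1}{\lambda_Q}-2(1-h)\Big)+\frac{1-h}{h},\qquad T_2=\frac{2\kappa s}{\lambda_Q}\Big(1-\frac{\kappa}{h\lambda_Q}\Big),$$
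$$T_3=\frac{\kappa^2}{h}\left[\frac{s^2}{\lambda_Q^2}+\frac1{(1+\kappa)^2}\Big(q+\frac{rs^2}{\lambda_Q^2}-\frac{2s^2}{\lambda_Q}\Big)\right].$$
*Under Assumption 4.1, we have $\mu_\beta^\top w_\alpha\simeq m_\alpha$ and $\|w_\alpha\|^2\simeq\nu_\alpha-m_\alpha^2$. For a test point $x\in\mathcal C_a$,*
$$w_\alpha^\top x\ \xrightarrow{\ \mathcal D\ }\ \mathcal N\big((-1)^am_\alpha,\ \nu_\alpha-m_\alpha^2\big).$$
*This holds unconditionally, and also conditionally on the training data, almost surely.*

Assumption 4.1 lets $m_\alpha$ and $\nu_\alpha$ vary with $p$. The arrow means that the expectations of any bounded Lipschitz function under the two laws differ by $o(1)$. When the parameters converge, this is ordinary convergence in distribution.

Let $\mathcal A_{\rm test}$ be the probability of classifying a test point correctly, given the training data. It is the almost sure limit of the empirical accuracy on a growing test set. Write $\varphi(t)=\mathbb P(\mathcal N(0,1)>t)$ and $\sigma_\alpha=(\nu_\alpha-m_\alpha^2)^{1/2}$.

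**Proposition 4.3 (Test accuracy).** *Under Assumption 4.1, if $\liminf\sigma_\alpha>0$, then $\mathcal A_{\rm test}\simeq1-\varphi(m_\alpha/\sigma_\alpha)$.*

The best scaling is therefore the one that maximizes $m_\alpha/\sigma_\alpha$.

**Theorem 4.4 (Optimal $\alpha$).** *Suppose that $D=\lambda_Q(rq-s^2)+\eta s^2$ is positive, as it is when $\eta>0$ and $\mu,\mu_\beta\ne0$. Then $m_\alpha/\sigma_\alpha$ has the unique maximizer*
$$\alpha^\star=\frac{\eta s}{\theta D}=\frac{rT_2-2\kappa sT_1}{\kappa sT_2-2rT_3}.$$

The last expression is the formula of [ECSJ], now evaluated with the corrected $T_3$.

**Remark 4.5 (About the printed coefficient $T_3$).** The quantities $m_\alpha$, $T_1$ and $T_2$ are exactly those of [ECSJ]. There, $(1+\kappa)^{-2}$ is written $(1-h)/\eta$, and $T_3$ has in place of $q$ the number
$$q_\omega=\frac{\|\mu\|^2}{\lambda_R^2}+\omega(1-\tilde h)(1-2\rho),\qquad \rho=\frac{\|\mu\|^2}{\lambda_R}.$$
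Their Theorem 4.2 takes $\omega=\|\mu\|^2/\lambda_R^2$. Its restatement, Theorem B.1, takes $\omega=1$.

If $\tilde\eta=0$, then $q_\omega=q$. In general, both choices have $0\le\omega\le1$, so $\omega(1-2\rho)\le(1-\rho)^2$. Since $(1-\tilde h)(1-\rho)^2=\tilde\eta/\lambda_R^2$, this gives $q_\omega\le\tilde hq$. The printed variance thus falls short by
$$\frac{\alpha^2\theta^2}{h}(q-q_\omega)\ \ge\ \frac{\alpha^2\theta^2}{h}(1-\tilde h)\,q.$$
Each printed statement therefore holds if and only if $\alpha=0$ or $\tilde\eta=0$.

The error arises in Appendix B.2 of [ECSJ]. A matrix of norm $O(1/N)$ is discarded inside an unnormalized trace, where it contributes at order $p/N$, and a factor $1/\tilde h$ is then lost. A displaced bracket explains the difference between the two printed versions.

## 5 A numerical check

The need for a correction can be seen without our proof. Any nonzero $w$ independent of the test point has accuracy
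$$1-\varphi(\mu_\beta^\top w/\|w\|)\le1-\varphi(\sqrt r).$$
So a Gaussian limit with $m_\alpha=1$ must have variance at least $1/r$.

Take $\eta=\tilde\eta=1$, $\gamma=4/3$, $\tilde\gamma=1/2$, $\mu_\beta=\mu$, $r=8$ and $\alpha=15/8$. Then $\kappa=2$, $\tilde\kappa=1$, $h=8/9$, $\tilde h=3/4$ and $m_\alpha=1$. The variance must be at least $16/128$. The three formulas give the following exact values.

| Formula | $q_\omega$ or $q$ | $\nu_\alpha-m_\alpha^2$ |
|---|---|---|
| [ECSJ], Theorem 4.2 | $0.068$ | $15.3/128$ |
| [ECSJ], Theorem B.1 | $-0.07$ | $-15.75/128$ |
| Theorem 4.2 above | $0.12$ | $27/128$ |

The first row would beat the Bayes classifier, and the second gives a negative variance.

## 6 Conclusion and limitations

The law of the fine-tuned score follows from one ridge step applied twice. The corrected variance accounts for all the estimation noise in the base model. Since $D$ increases with $q$, this noise pulls the optimal scaling towards zero.

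The proof relies on the noise being Gaussian and isotropic, as the original theorem assumes. It does not address other noise distributions, or the language-model experiments of [ECSJ].

# Appendix

Appendix A proves the two lemmas. Appendix B deduces the results of Section 4.

## A Useful results

### A.1 General bounds

The fourth central moments of $\chi_k^2$ and $\mathcal N(0,1)$ are $12k(k+4)$ and $3$. If $k$ and $p$ are $O(n)$, Markov's inequality gives, for each fixed $\varepsilon>0$,
$$\mathbb P\big(|\chi^2_k-k|>\varepsilon n\big)=O(p^{-2}),\qquad \mathbb P\big(|\mathcal N(0,1/n)|>\varepsilon\big)=O(p^{-2}).\tag{2}$$
These bounds are summable in $p$, so the Borel–Cantelli lemma turns them into almost sure limits.

### A.2 The pure-noise resolvent

*Proof of Lemma 3.1.* By polarization and scaling, we may assume that $u=v$ is a unit vector.

**An exact recursion.** Let $M$ be an $i\times k$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries, and put
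$$F_{i,k}=e_1^\top(MM^\top+\gamma I)^{-1}e_1\in[0,1/\gamma].$$
By rotational invariance, this law is unchanged if $e_1$ is replaced by any unit vector independent of $M$. In particular, $u^\top Gu\overset d=F_{p,n-1}$.

Split $M$ into its first row $\xi^\top$ and the remaining block $V$. The Schur complement formula gives
$$\frac1{F_{i,k}}=\gamma+\xi^\top\big(I-V^\top(VV^\top+\gamma I)^{-1}V\big)\xi=\gamma+\gamma\,\xi^\top(V^\top V+\gamma I)^{-1}\xi.$$
Conditioning on $\xi$ shows that $1/F_{i,k}\overset d=\gamma+\gamma AF_{k,i-1}$, where $A\sim\chi_k^2/n$ is independent of $F_{k,i-1}$. Applying the same identity to $F_{k,i-1}$ gives, for $i,k\ge2$,
$$F_{i,k}\overset d=\psi_{A,B}(F_{i-1,k-1}),\qquad \psi_{A,B}(x)=\Big(\gamma+\frac{A}{1+Bx}\Big)^{-1}.\tag{3}$$
Here $B\sim\chi^2_{i-1}/n$, and $A$, $B$, $F_{i-1,k-1}$ are independent.

**Contraction.** By (1), $g\in[0,1/\gamma]$ is a fixed point of $\psi_{1,\eta}$. For $A,B\ge0$ and $x\in[0,1/\gamma]$, subtraction gives
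$$|\psi_{1,\eta}(x)-g|=\frac{\delta}{1+\delta}\cdot\frac{|x-g|}{1+\gamma(1+\eta x)}\le\frac{|x-g|}{1+\gamma},$$
$$|\psi_{A,B}(x)-\psi_{1,\eta}(x)|\le\frac{|A-1|}{\gamma^2}+\frac{|B-\eta|}{\gamma^3}.$$
Iterate (3) a fixed number $J$ of times, starting from $(i,k)=(p,n-1)$. Then $|u^\top Gu-g|$ is stochastically dominated by
$$\frac{1}{\gamma(1+\gamma)^J}+\sum_{j=1}^J\Big(\frac{|A_j-1|}{\gamma^2}+\frac{|B_j-\eta|}{\gamma^3}\Big),\qquad A_j\sim\frac{\chi^2_{n-j}}n,\quad B_j\sim\frac{\chi^2_{p-j}}n.$$
Given $\varepsilon>0$, choose $J$ so that the first term is below $\varepsilon$. Since $\mathbb EA_j\to1$ and $\mathbb EB_j\to\eta$, (2) shows that the sum exceeds $\varepsilon$ with probability $O(p^{-2})$. Hence $u^\top Gu\to g$ almost surely.

**The square.** As a function of $\gamma>0$, $u^\top Gu$ is convex, with derivative $-u^\top G^2u$. This derivative lies between the left and right difference quotients of step $1/j$, for every integer $j>1/\gamma$. By the previous paragraph, almost surely all these quotients converge to those of the smooth function $g(\gamma)$. Letting $j\to\infty$ gives $u^\top G^2u\to-g'(\gamma)$ almost surely.

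Differentiating the middle identity of (1) gives
$$-\frac{g'}{g^2}=1-\frac{\eta g'}{(1+\delta)^2}.$$
Since $g/(1+\delta)=1/(1+\kappa)$, this says that $-g'=g^2/h$. ∎

### A.3 One ridge step

**Lemma A.1 (Ridge step from a base vector).** *Let $p,n\to\infty$ with $p/n\to\eta\in[0,\infty)$. Let $X=\zeta y^\top+Z$, with $\zeta$ deterministic and bounded, and let $b$ be bounded and independent of $Z$. Put*
$$w=\big(\tfrac1nXX^\top+\gamma I\big)^{-1}\big(\tfrac1nXy+\gamma b\big),\qquad c=\frac{1-\theta\,\zeta^\top b}{\|\zeta\|^2+1+\kappa}.$$
*Then, for every bounded deterministic $u$,*
$$u^\top w\simeq u^\top(c\zeta+\theta b),\qquad \|w\|^2\simeq\frac{\|c\zeta+\theta b\|^2+\eta c^2}{h}.$$

*Proof.* Choose an orthogonal matrix $O$ with first column $y/\sqrt n$, and write $ZO/\sqrt n=[\,z,\ W\,]$, where $z$ is the first column. This matrix has i.i.d. $\mathcal N(0,1/n)$ entries and is independent of $b$. With $\hat\zeta=\zeta+z$, we have $XO/\sqrt n=[\,\hat\zeta,\ W\,]$. Hence
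$$\tfrac1nXy=\hat\zeta,\qquad \tfrac1nXX^\top=\hat\zeta\hat\zeta^\top+WW^\top.$$
With $G=(WW^\top+\gamma I)^{-1}$, the equation defining $w$ reads $(G^{-1}+\hat\zeta\hat\zeta^\top)w=\hat\zeta+\gamma b$. Thus
$$w=tG\hat\zeta+\gamma Gb,\qquad t=1-\hat\zeta^\top w=\frac{1-\gamma\,\hat\zeta^\top Gb}{1+\hat\zeta^\top G\hat\zeta}.\tag{4}$$

By (2), $\|z\|^2\simeq\eta$. For $v\in\{u,\zeta,b\}$, the conditional law of $z^\top v$ given $v$ is $\mathcal N(0,\|v\|^2/n)$, so (2) also gives $z^\top v\simeq0$. The vectors $u,\hat\zeta,b$ are bounded and jointly independent of $W$, so Lemma 3.1 applies to each pair of them. Since $1+\eta g=g(1+\kappa)$,
$$gt\simeq\frac{g\,(1-\theta\,\zeta^\top b)}{1+g(\|\zeta\|^2+\eta)}=c.$$
In particular, $t$ is bounded. Substituting in (4),
$$u^\top w=t\,u^\top G\hat\zeta+\gamma\,u^\top Gb\simeq u^\top(c\zeta+\theta b),$$
$$\|w\|^2=t^2\hat\zeta^\top G^2\hat\zeta+2t\gamma\,\hat\zeta^\top G^2b+\gamma^2b^\top G^2b\simeq\frac{\|c\hat\zeta+\theta b\|^2}{h}\simeq\frac{\|c\zeta+\theta b\|^2+\eta c^2}{h}.\qquad∎$$

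## B Analysis of the fine-tuned classifier

### B.1 Test Expectation

Apply Lemma A.1 to the source data, with parameters $(N,\tilde\eta,\tilde\gamma)$ and with $\zeta=\mu$, $b=0$, $u=\mu_\beta$. Then $c=1/\lambda_R$, so
$$\mu_\beta^\top\tilde w\simeq s,\qquad \|\tilde w\|^2\simeq q.$$

In particular, $\tilde w$ is bounded, and it is independent of $Z$. We may therefore apply the lemma to the target data, with $\zeta=u=\mu_\beta$ and $b=\alpha\tilde w$. Now $c\simeq c_\alpha:=(1-\alpha\theta s)/\lambda_Q$. Using $\theta(\lambda_Q-r)=\kappa$, we get
$$\mu_\beta^\top w_\alpha\simeq rc_\alpha+\alpha\theta s=\frac{r+\alpha\kappa s}{\lambda_Q}=m_\alpha.\tag{5}$$

### B.2 Test Variance

The same application of the lemma gives
$$\|w_\alpha\|^2\simeq V_\alpha:=\frac{(r+\eta)c_\alpha^2+2\alpha\theta s\,c_\alpha+\alpha^2\theta^2q}{h}.\tag{6}$$

**Identifying the coefficients.** We have $1-m_\alpha=(1+\kappa)c_\alpha$, so $\eta c_\alpha^2=(1-h)(1-m_\alpha)^2$. Therefore
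$$h(m_\alpha^2+V_\alpha)=m_\alpha^2+(1-h)(1-2m_\alpha)+rc_\alpha^2+2\alpha\theta s\,c_\alpha+\alpha^2\theta^2q.$$
The coefficients of $1$, $\alpha$ and $\alpha^2$ on the right are
$$\frac{r(r+1)}{\lambda_Q^2}+(1-h)\Big(1-\frac{2r}{\lambda_Q}\Big)=hT_1,$$
$$\frac{2\kappa s}{\lambda_Q}\Big(\frac{r+1}{\lambda_Q}-1+h\Big)=hT_2,$$
$$\frac{\kappa^2s^2}{\lambda_Q^2}+\theta^2\Big(q+\frac{rs^2}{\lambda_Q^2}-\frac{2s^2}{\lambda_Q}\Big)=hT_3,$$
where the second line uses $\theta(\lambda_Q-r)=\kappa$ again. Thus $V_\alpha=\nu_\alpha-m_\alpha^2=\sigma_\alpha^2$.

**Gaussianity.** Given the training data, $w_\alpha^\top x$ has exactly the law $\mathcal N((-1)^a\mu_\beta^\top w_\alpha,\|w_\alpha\|^2)$. Let $f$ be bounded and $1$-Lipschitz. Its expectations under this law and under $\mathcal N((-1)^am_\alpha,\sigma_\alpha^2)$ differ by at most
$$|\mu_\beta^\top w_\alpha-m_\alpha|+\big|\,\|w_\alpha\|-\sigma_\alpha\big|.$$
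By (5) and (6), this tends to zero almost surely, which is the conditional statement. The difference of expectations is bounded by $2\sup|f|$, so dominated convergence gives the unconditional one. This proves Theorem 4.2. ∎

The same conditional law gives $\mathcal A_{\rm test}=1-\varphi(\mu_\beta^\top w_\alpha/\|w_\alpha\|)$ whenever $w_\alpha\neq0$. Proposition 4.3 follows from (5) and (6). ∎

### B.3 Finding optimal $\alpha^\star$

Put
$$v=\begin{pmatrix}c_\alpha\\ \alpha\theta\end{pmatrix},\qquad \ell=\begin{pmatrix}r\\ s\end{pmatrix},\qquad K=\begin{pmatrix}r+\eta&s\\ s&q\end{pmatrix}.$$
By (5) and (6), $m_\alpha=\ell^\top v$ and $h\sigma_\alpha^2=v^\top Kv$. As $\alpha$ varies, $v$ runs once through the line $\lambda_Qv_1+sv_2=1$.

The Cauchy–Schwarz inequality gives $s^2\le r\|\mu\|^2/\lambda_R^2\le rq$. So $D>0$ means that $rq>s^2$ or $\eta s^2>0$. In either case $r,q>0$ and $\det K=rq-s^2+\eta q>0$. Thus $K$ is positive definite and $\ell\neq0$.

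By the Cauchy–Schwarz inequality for the inner product defined by $K$, the ratio $\ell^\top v/\sqrt{v^\top Kv}$ is maximal exactly on the positive multiples of
$$K^{-1}\ell=\frac1{\det K}\begin{pmatrix}rq-s^2\\ \eta s\end{pmatrix}.$$
This ray meets the line at the single point $(rq-s^2,\ \eta s)^\top/D$. Its second coordinate gives $\alpha^\star=\eta s/(\theta D)$.

Finally, substituting the values of $T_1,T_2,T_3$ yields
$$rT_2-2\kappa sT_1=-\frac{2\theta\eta s}{h\lambda_Q},\qquad \kappa sT_2-2rT_3=-\frac{2\theta^2D}{h\lambda_Q}.$$
Their quotient is $\alpha^\star$, which completes the proof of Theorem 4.4. ∎
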